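# Near-Optimal Multi-Robot Informative Path Planning in Polynomial Time: A Tale of Two Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of the information that a robot team could collect about a Gaussian field can be collected by paths planned in polynomial time? Algorithms that rely only on submodularity lose a logarithmic factor. We show that the answer depends on the spectrum of the field. For Matérn fields of fixed dimension and smoothness and bounded anisotropy, we give a randomized polynomial-time approximation scheme for any fixed number of robots. It never exceeds a travel budget, and the sampling locations, length-scale and noise levels are arbitrary parts of the input. For teams of unbounded size we obtain constant factors. For the squared exponential covariance, in contrast, the same problem is NP-hard to approximate within any constant, even for one robot in the plane. On grids with fixed hyperparameters this obstacle disappears, and we obtain approximation schemes for entropy, mutual information and variance reduction. The main tool is a random approximation of the field from below by tree-structured fields of constant rank.

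## 1 Introduction

A robot that monitors a lake or a field of crops can visit only a small part of it. Nearby measurements are correlated, so the value of a visit depends on all other visits made by the team. Cao, Low and Dolan [7] asked how planners can turn this correlation to their advantage. We study the question in the following form:

> For which correlation structures can nearly optimal observation paths be planned in polynomial time?

The work of [7] treats robots that advance column by column along a narrow grid. Its planners remember a bounded number of columns. Its loss bounds are additive, grow quadratically with the horizon, and deteriorate as the noise decreases or the correlation increases.

For robots that move freely under travel budgets, the standard approach [22] treats information as a general submodular reward. Recursive greedy [8] then gives a logarithmic approximation in quasi-polynomial time. Following Rohwedder [21], Belgi and Nutov [6] recently obtained a logarithmic factor in polynomial time, which is nearly best possible for general rewards [8]. Singh, Krause and Kaiser [23] do better under a locality hypothesis, with losses that depend on the locality parameters. Other work uses integer programming [12] or studies the cost of meeting a variance threshold [17]. Euclidean orienteering has approximation schemes [9, 14], but these require additive rewards, which correspond to independent measurements. To our knowledge, even a constant factor was not known for Matérn fields under exact budgets with unrestricted length-scale and noise.

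This paper makes the following contributions:

- For fields with a *regular* spectrum, which include Matérn fields, we approximate the largest achievable entropy reduction within $1-\varepsilon$ for any fixed number of robots. Nothing is assumed about the spacing of locations, the length-scale or the noise. For unbounded teams the factor is $1/2-\varepsilon$, or $1-1/e-\varepsilon$ for identical robots (Section 3).
- For well-spaced locations and bounded noise levels, which covers the gridded fields of [7], we give approximation schemes for entropy, mutual information and variance reduction (Section 4).
- For fields with a *thin-tailed* spectrum, which include squared exponential fields, we prove that no constant factor is achievable in general unless P = NP (Section 5).

## 2 Background

### 2.1 Budgeted Sampling Task

We use the budgeted formulation of [22] in Euclidean space. There is a set $V\subset\mathbb Q^d$ of $n$ locations, with sensing costs $c_x\ge0$. Robot $i\in\{1,\dots,k\}$ has depots $s_i,t_i\in\mathbb Q^d$ and a budget $B_i\ge|s_i-t_i|$.

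A *path* of robot $i$ is a possibly empty sequence of distinct locations. Its cost is the length of the polygon from $s_i$ through these locations to $t_i$, plus their sensing costs. It is *feasible* if its cost is at most $B_i$. Deleting entries preserves feasibility. The *sampled set* of a team is the union of its paths. All data are rationals written in binary.

### 2.2 Gaussian Fields and Their Spectra

The phenomenon is a Gaussian field $F$ of unit variance with covariance matrix $K$ on $V$. A measurement $Z_x$ equals $F_x$ plus independent Gaussian noise of variance $\eta_x>0$. Put $\Sigma=K+\operatorname{diag}(\eta)$ and $G_{xy}=K_{xy}/\sqrt{\eta_x\eta_y}$. A subscript $A$ denotes a principal submatrix. Sampling $A$ reduces the entropy of the field by

$$f(A)=I(F;Z_A)=\tfrac12\log\det(I+G_A).$$

For equal noise variances and a fixed number of samples, $f(A)$ differs by a constant from the entropy criterion $H(Z_A)$ of [7]. For every positive semidefinite $G$, this function is monotone and submodular.

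A stationary field with spectral density $\rho$ has $K_{xy}=\int e^{i\omega\cdot(x-y)}\rho(\omega)\,d\omega$, where $\rho$ is an even probability density. We call $\rho$ **$a$-regular** if it is positive and continuously differentiable away from the origin, and

$$|\omega|\,|\nabla\log\rho(\omega)|\le a\qquad(\omega\ne0).$$

A regular density may be part of the input, in any representation with two properties:

- Its value at a rational $\omega\neq0$ can be computed to any fixed relative error in polynomial time.
- Given $\zeta>0$, one can compute an integer $J$, polynomial in the input size and $\log(1/\zeta)$, such that $\rho$ has mass at most $\zeta$ outside $\{2^{-J}\le|\omega|\le2^J\}$.

The Matérn density of fixed smoothness $\nu>0$ is proportional to $(1+|M\omega|^2)^{-\nu-d/2}$, where $M$ is an invertible rational matrix of length-scales. It has both properties. It is $a$-regular with $a=(2\nu+d)\|M\|\|M^{-1}\|$, which depends on the anisotropy ratio but not on the length-scale. Mixtures of $a$-regular densities are $a$-regular.

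We call $\rho$ **thin-tailed** if it is bounded below by a positive constant on some cube and $\log\int|\omega|^{2j}\rho$ is bounded by a polynomial in $j$. The squared exponential covariance is the main example.

## 3 Entropy-Based Path Planning

**Notations.** Fix a rational $\varepsilon\in(0,1/2]$ and let $m=\lceil1/\varepsilon\rceil$. In this section $\rho$ is $a$-regular, and constants depend only on $d$, $a$ and $\varepsilon$. Let OPT be the largest value of $f$ attained by feasible paths.

**Random Quadtree.** Fix a constant $\gamma\in(0,1)$ and a finitely supported distribution on rational rotation matrices $U$ such that every unit vector $v$ satisfies

$$\Pr\big[\min_i|(Uv)_i|<\gamma\big]\le\varepsilon/m. \tag{1}$$

Such a distribution exists. For small $\gamma$, a uniform rotation satisfies (1) with $2\gamma$ and $\varepsilon/(2m)$. Round it to a finite $\gamma$-net of rational rotations, and round the probabilities to dyadic numbers.

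Choose an integer power of two $\lambda$ and an integer $j_{\max}$ such that all nonzero distances among locations and depots lie strictly between $\lambda\sqrt d$ and $\lambda2^{j_{\max}}$. Draw $\tau$ uniformly from $\lambda\{0,\dots,2^{j_{\max}}-1\}^d$. For $0\le j\le j_{\max}$, the *cells* of level $j$ are the cubes on which

$$z_j(x)=\lfloor(Ux+\tau)/(\lambda2^j)\rfloor$$

is constant. Together with the root $\mathbb R^d$, the cells meeting $V$ form a tree, as in Arora's scheme [3]. Each node has at most $2^d$ children, and each leaf holds one location. We identify a cell with the locations in it when convenient.

**Light Paths.** Mark at most $m-1$ entries of a path as *waypoints*. They cut the path into at most $m$ *legs*. The *excess* of a leg from $s$ to $t$ is its length, plus the sensing costs of its interior entries, minus $|s-t|$. The *reserve* $R$ is the budget minus the cost of the path that visits only the waypoints. Thus the path is feasible exactly when its total excess is at most $R$.

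A *run* of a leg in a cell is a maximal stretch of consecutive interior entries in that cell. A path is *light* if, for some choice of waypoints,

- its total excess is at most $(1-\frac1{2m})R$, and
- each leg has at most $r$ runs in each cell.

Here $r$ is a constant fixed in Lemma 8. Paying for detours by dropping a leg is an idea of Chen and Har-Peled [9], and rotating the axes away from the legs is used in [14].

**Tree Approximation of the Field.** At low noise, one cell can contain many locations that all interact strongly with locations outside it. The next theorem reduces this interaction to a constant number of variables, at every scale at once.

**Theorem 1 (Tree Approximation).** *There is a constant $D_0$ with the following property. Given a rational $\zeta\in(0,1)$, one can choose $\lambda$ and $j_{\max}$, and then compute from $(U,\tau)$ a rational matrix $\tilde K$, in time polynomial in the input size and $\log(1/\zeta)$, such that*

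*(a) $0\preceq\tilde K\preceq K$ for every outcome;*

*(b) $\mathbb E\tilde K\succeq(1-\varepsilon)K-\zeta I$;*

*(c) for every cell $Q$, the block of $\tilde K$ with rows $Q$ and columns $V\setminus Q$ has rank at most $D_0$.*

The proof is in Appendix A.1. It uses a frequency decomposition in the style of Frazier and Jawerth [13]. Tree-structured Gaussian models are familiar in statistics [18], and the form of the guarantee recalls probabilistic tree embeddings of metrics [4].

Define $\tilde G$ and $g$ from $\tilde K$ as $G$ and $f$ are defined from $K$. By (a), $g\le f$, so a planner cannot profit from errors in the model. Lemma 10 shows that (a) and (b) together preserve almost all the information of every fixed set in expectation, whatever the noise.

Say that a polynomial-time function $\Delta:2^V\to\mathbb Q_{>0}$ has *width* $D$ if, for every cell $Q$, there are maps $u_Q,v_Q$ into $\mathbb Q^D$, with $u_Q$ computable in polynomial time, such that

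$$\Delta(A\cup C)=\langle u_Q(A),v_Q(C)\rangle\qquad(A\subseteq Q,\ C\subseteq V\setminus Q). \tag{2}$$

For any fixed $A_0$, the function $A\mapsto\Delta(A\cup A_0)$ then also has width $D$. Property (c) implies that $e^{2g}$ has constant width (Appendix A.2).

**Quadtree Path Planning QPP$(\Delta,\delta)$.** Given $\Delta$ of constant width $D$ and $\delta\in(0,1)$, let $\delta'$ be $\delta$ divided by the number of tree nodes. For every choice of waypoints for the $k$ robots with nonnegative reserves, absorb the waypoints into $\Delta$ as the set $A_0$ and do the following.

1. *Round the costs.* On a leg from $s$ to $t$, let $v=(t-s)/|t-s|$, or $v=0$ if $s=t$. A step $x\to y$ has reduced cost $|y-x|-\langle v,y-x\rangle$, plus $c_y$ if $y$ is interior. Reduced costs are nonnegative and sum to the excess. Put $N=2m(n+1)$. The *weight* of a step is its reduced cost times $N/R$, rounded up. If $R=0$, the weight is $0$ for zero reduced cost and $N+1$ otherwise.

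2. *Combine upwards.* A *partial solution* in a cell gives, for each leg, an ordered list of at most $r$ disjoint nonempty sequences of locations in that cell. Its *signature* records the first and last entry of each sequence and, for each robot, the total weight of the steps inside its sequences. This weight must be at most $N$. At a leaf, list all partial solutions. At any other node, take one stored partial solution from each child and apply a *pattern*. For each leg, a pattern interleaves the children's lists and concatenates some neighboring sequences. Try all choices and all patterns, and discard results that violate the bounds $r$ or $N$.

3. *Thin each table.* For each signature in a cell $Q$, consider the vectors $u_Q(A)$, where $A$ is the set of locations used by a partial solution. Among them, choose a basis of their span with the largest volume. Store the solutions giving this basis. Also store one solution from each occupied box of a grid of side $\delta'/D$ in the coordinates of the basis.

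4. *Close the legs.* At the root, take the solutions with at most one sequence per leg, and join each leg to its two ends. Accept if every robot has total weight at most $N$.

Return the accepted solution with the largest $\Delta$, deleting repeated visits. Step 3 is the coreset construction for directional width of [1]. Coresets for determinants [16] and dynamic programs for special covariance matrices [2] have been studied without routing constraints.

**Entropy Path Planning EPP$(\varepsilon)$.** Remove every location that no robot can afford to sample on its own. If none remains, return empty paths. If $\eta_{\min}=\min_x\eta_x$ exceeds $n/\varepsilon$, scale all noise variances by a common factor so that $\eta_{\min}=n/\varepsilon$. Draw the quadtree and compute $\tilde K$ with $\zeta=\varepsilon^2\eta_{\min}/n^2$. Return QPP$(e^{2g},\varepsilon^2/n)$.

The *sequential* version follows [22]. It calls QPP for one robot at a time, with $\delta=\varepsilon^2/(nk)$ and with the earlier samples absorbed into $\Delta$.

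**Theorem 2 (Time Complexity).** *For fixed $d,a,\varepsilon,k$, EPP$(\varepsilon)$ runs in time polynomial in the bit size of the input. For fixed $d,a,\varepsilon$, its sequential version does so with $k$ part of the input.*

The proof is in Appendix A.2.

**Theorem 3 (Performance Guarantee).** *EPP$(\varepsilon)$ always returns feasible paths, and their sampled set $A$ satisfies*

$$\mathbb E f(A)\ge(1-9\varepsilon)\,\mathrm{OPT}.$$

*The sequential version returns feasible paths and achieves the factor $1/2-9\varepsilon$. It achieves $1-1/e-9\varepsilon$ if all robots have the same depots and budget.*

The proof is in Appendix A.4. The guarantee does not depend on the horizon, the length-scale, the noise or the spacing of the locations. These quantities affect the running time only through their encoding length.

## 4 Mutual Information-Based Path Planning

**Notations.** The mutual information criterion of [7, 19] and the total variance reduction are

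$$\mathrm{MI}(A)=I(Z_A;Z_{V\setminus A}),\qquad \mathrm{VR}(A)=\sum_{y\in V}\big(1-\operatorname{Var}(F_y\mid Z_A)\big).$$

In general the first is not monotone and the second is not submodular.

Call an instance *$\beta$-well-spaced* if distinct locations are at distance at least $1$ and

$$|K_{xy}|\le\beta(1+|x-y|)^{-d-2},\qquad 1/\beta\le\eta_x\le\beta .$$

For MI we also require that each $x$ has some $y\ne x$ with $|K_{xy}|\ge1/\beta$. The field need not be stationary. We assume that the entries of $K$ can be computed to polynomially many bits in polynomial time. An anisotropic squared exponential field with fixed hyperparameters, on a grid of fixed spacing, is well-spaced after a change of length unit.

**Block Path Planning BPP$(\varepsilon)$.** Each criterion is represented by a function

$$\Psi(A)=\kappa_1\log\det\Gamma^{(1)}_A+\kappa_2\log\det\Gamma^{(2)}_A .$$

| Criterion | $\kappa_1$ | $\Gamma^{(1)}$ | $\kappa_2$ | $\Gamma^{(2)}$ |
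|---|---|---|---|---|
| $f$ | $1/2$ | $\Sigma$ | $-1/2$ | $\operatorname{diag}(\eta)$ |
| MI | $1/2$ | $\Sigma$ | $1/2$ | $\Sigma^{-1}$ |
| VR | $1/\theta$ | $\Sigma+\theta K^2$ | $-1/\theta$ | $\Sigma$ |

The first two representations are exact, the second by Jacobi's identity for complementary minors. The third is approximate for a small constant $\theta\in(0,1)$.

Call the cells of a suitable constant side $L$ *blocks*. With the constant $C$ of Appendix B, define

$$p_x=\frac{C^2}2\sum_{i=1}^2|\kappa_i|\sum_{y\text{ outside the block of }x}\big(\Gamma^{(i)}_{xy}\big)^2,\qquad \tilde\Psi(A)=\sum_{\text{blocks }Q}\Psi(A\cap Q)-\sum_{x\in A}p_x .$$

BPP$(\varepsilon)$ runs QPP on $e^{\tilde\Psi}$, with accuracy parameters chosen in Appendix B.

**Theorem 4 (Time Complexity and Performance Guarantee).** *Fix $d,\beta,k,\varepsilon$ and one of the criteria $f$, MI and VR. On $\beta$-well-spaced instances, BPP$(\varepsilon)$ runs in polynomial time. It returns feasible paths whose expected value is at least $1-\varepsilon$ times the optimum.*

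The proof is in Appendix B.

## 5 Hardness and Discussion

Squared exponential correlations decay faster than Matérn correlations, which might suggest that they make planning easier. In the worst case the opposite is true.

**Theorem 5 (Inapproximability).** *Fix a stationary covariance on $\mathbb R^2$ with a thin-tailed spectrum, and fix $\alpha\in(0,1)$. Unless P = NP, no polynomial-time algorithm always finds a feasible path with $f(A)\ge\alpha\,\mathrm{OPT}$. This holds for one robot, zero sensing costs and a common noise variance. A randomized algorithm achieving this factor in expectation would imply NP = RP.*

The proof is in Appendix C. With very precise measurements, a thin-tailed field behaves locally like a polynomial. A tiny arc of an algebraic curve then reveals the field along the whole curve, and this lets us encode arbitrary coverage functions. The reduction uses tightly clustered locations and exponentially small noise. Theorem 3 covers such inputs when the spectrum is regular, so the difference is due to the spectrum.

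Our results classify what is possible in polynomial time. The exponents depend on the fixed parameters and are large, and we make no claim of practical speed. The two spectral classes are not exhaustive. We also leave open whether MI and VR admit approximation schemes for regular spectra without the well-spacing assumption.

## 6 Conclusion

For Matérn and other regular fields, a fixed team can collect all but an arbitrarily small fraction of the optimal information, using paths that are planned in polynomial time and respect every budget. For squared exponential fields, no constant fraction can be guaranteed in general unless NP = RP. On grids with fixed hyperparameters, both criteria of [7], as well as variance reduction, admit approximation schemes for the budgeted task.

## References

[1] P. K. Agarwal, S. Har-Peled and K. R. Varadarajan. Approximating extent measures of points. *J. ACM*, 2004.

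[2] H. Al-Thani and J. Lee. Tridiagonal maximum-entropy sampling and tridiagonal masks. *Discrete Appl. Math.*, 2023.

[3] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 1998.

[4] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

[5] S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. arXiv:1910.14067.

[6] A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745.

[7] N. Cao, K. H. Low and J. M. Dolan. Multi-robot informative path planning for active sensing of environmental phenomena: A tale of two algorithms. *AAMAS*, 2013. arXiv:1302.0723.

[8] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. *FOCS*, 2005.

[9] K. Chen and S. Har-Peled. The Euclidean orienteering problem revisited. *SIAM J. Comput.*, 2008.

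[10] B. Couëtoux, E. Nakache and Y. Vaxès. The maximum labeled path problem. *Algorithmica*, 2017.

[11] N. Diab and D. Batenkov. Spectral properties of infinitely smooth kernel matrices in the single cluster limit, with applications to multivariate super-resolution. arXiv:2407.10600.

[12] S. Dutta, N. Wilde and S. L. Smith. Informative path planning in random fields via mixed integer programming. *CDC*, 2022.

[13] M. Frazier and B. Jawerth. Decomposition of Besov spaces. *Indiana Univ. Math. J.*, 1985.

[14] L.-A. Gottlieb, R. Krauthgamer and H. Rika. Faster algorithms for orienteering and $k$-TSP. arXiv:2002.07727.

[15] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.

[16] P. Indyk, S. Mahabadi, S. Oveis Gharan and A. Rezaei. Composable core-sets for determinant maximization problems via spectral spanners. arXiv:1807.11648.

[17] K. Jakkala, J. Wakulicz, D. G. Dansereau, S. Akella, L. Liu and J. M. O'Kane. Informative path planning with Gaussian processes: Error bounds, algorithms, and benchmarks. arXiv:2611.16877.

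[18] M. Katzfuss. A multi-resolution approximation for massive spatial datasets. *J. Amer. Statist. Assoc.*, 2017.

[19] A. Krause, A. Singh and C. Guestrin. Near-optimal sensor placements in Gaussian processes. *J. Mach. Learn. Res.*, 2008.

[20] E. Petrank. The hardness of approximation: Gap location. *Comput. Complexity*, 1994.

[21] L. Rohwedder. Approximating submodular orienteering via rooted subgraph decomposition. arXiv:2611.03212.

[22] A. Singh, A. Krause, C. Guestrin and W. J. Kaiser. Efficient informative sensing using multiple robots. *J. Artif. Intell. Res.*, 2009.

[23] A. Singh, A. Krause and W. J. Kaiser. Nonmyopic adaptive informative path planning for multiple robots. *IJCAI*, 2009.

# Appendix

**Notations.** Auxiliary symbols are local to the part in which they are defined. The Fourier transform is $\hat\psi(\omega)=(2\pi)^{-d/2}\int\psi(y)e^{-i\omega\cdot y}dy$.

## A Entropy-Based Path Planning

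### A.1 Proof of Theorem 1

We expand the field in compactly supported splines, and then delete the splines that cross the boundary of a much larger cell.

Fix an integer $b\ge\max(a,d)+1$ and an even integer $p>b$. Put

$$w(\omega)=\min(|\omega|,|\omega|^{-1})^b,\qquad \mathbb A=\{1/2\le|\omega|\le2\}.$$

Let $\mathcal B$ be the centered tensor-product B-spline of order $p$. Its Fourier transform is $(2\pi)^{-d/2}S$, where

$$S(\theta)=\prod_{i=1}^d\left(\frac{\sin(\theta_i/2)}{\theta_i/2}\right)^p .$$

An *$h$-spline* is a finite rational combination of the functions $\mathcal B(y/h-z)$ with $z\in\mathbb Z^d$. It has compact support. On each cube of the grid $h\mathbb Z^d$, it is a polynomial of degree less than $p$ in each variable.

**Lemma 6.** *For all $\delta,M>0$ there is $h\in\{4^{-1},4^{-2},\dots\}$ with the following property. For every real, even, continuous $u$ supported in $\mathbb A$ with $|u|\le M$, some $h$-spline $\psi$ satisfies $|\hat\psi-u|\le\delta w$ everywhere.*

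*Proof.* Let $P_0$ be the $2\pi$-periodic extension of $u(\theta/h)/S(\theta)$ from $[-\pi,\pi]^d$. The difference $P_0(h\omega)S(h\omega)-u(\omega)$ vanishes unless $\omega=\omega^0+2\pi l/h$ with $\omega^0\in\mathbb A$ and $l\in\mathbb Z^d\setminus\{0\}$. In that case $|\omega_i|\ge\pi/h>2$ whenever $l_i\ne0$, and the absolute value of the difference is

$$|u(\omega^0)|\prod_{i:\,l_i\ne0}|\omega^0_i/\omega_i|^p\le M(2/|\omega|_\infty)^p\le C_{d,p}\,Mh\,w(\omega).$$

Choose $h$ so that this is at most $\delta w/2$.

Let $L(\theta)=\sum_i\sin^2(\theta_i/2)$. Since $P_0$ vanishes near $2\pi\mathbb Z^d$, the function $P_0/L^b$ is continuous, even and periodic. By the Weierstrass theorem, it can be uniformly approximated by real even trigonometric polynomials $P$ with coefficients in $(2\pi)^{-d/2}\mathbb Q$.

We have $L(\theta)\le\min(|\theta|^2,d)$ and $S(\theta)\le\min(1,2/|\theta|_\infty)^p$. Hence $L(h\omega)^bS(h\omega)\le C_hw(\omega)$. A close enough $P$ therefore gives

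$$|(L^bP-P_0)(h\omega)|\,S(h\omega)\le\delta w(\omega)/2.$$

Finally, $(L^bPS)(h\omega)$ is the Fourier transform of an $h$-spline. ∎

**The expansion.** Condition on $U$ and use the coordinates $y_x=Ux+\tau$. In these coordinates the spectral density is still $a$-regular, and we keep the name $\rho$. Integrating $\nabla\log\rho$ along a ray and a great circle, or using evenness when $d=1$, gives

$$\rho(\omega')\le e^{\pi a}\max\big(|\omega|/|\omega'|,\,|\omega'|/|\omega|\big)^a\rho(\omega). \tag{3}$$

Choose $J$ so that the mass of $\rho$ outside $\{2^{-J}\le|\omega|\le2^J\}$ is at most $\zeta/n$. Let $\chi(\omega)=\cos(\frac\pi2\log_2|\omega|)$ on $\mathbb A$, and $\chi=0$ elsewhere. Then $\sum_{j\in\mathbb Z}\chi(2^{-j}\omega)^2=1$ for $\omega\ne0$.

For $|j|\le J$, compute a rational $\alpha_j>0$ whose square is within a factor $2$ of $2^{jd}\rho(2^je_1)$, where $e_1$ is the first unit vector. Put

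$$u_j(\omega)=\chi(\omega)\sqrt{2^{jd}\rho(2^j\omega)}\,/\,\alpha_j .$$

By regularity and (3), these even functions have sup norms and Lipschitz constants bounded in terms of $a$ alone. The class of even functions supported in $\mathbb A$ with these bounds has a finite net in the sup norm, of any prescribed accuracy.

Fix a small constant $\delta$, take a net of accuracy $\delta2^{-b}/4$, and apply Lemma 6 to its members. This gives a constant $h$ and a finite table of $h$-splines, both independent of the input. Approximate evaluation of $u_j$ at a constant number of points identifies a net member within $\delta2^{-b}$ of it. Since $w\ge2^{-b}$ on $\mathbb A$, we obtain a spline $\psi_j$ from the table with

$$|\hat\psi_j-u_j|\le2\delta w .$$

Neither $\alpha_j$ nor $\psi_j$ depends on $\tau$. Define the *atoms* and their covariance matrix by

$$\phi_{j,z}(y)=\alpha_jh^{d/2}\psi_j(2^jy-hz),\qquad K'_{xx'}=\sum_{|j|\le J}\sum_{z\in\mathbb Z^d}\phi_{j,z}(y_x)\phi_{j,z}(y_{x'}).$$

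Only $O(n(J+1))$ atoms are nonzero on $V$, and their values there are rational.

**Comparison of $K'$ with $K$.** For $\mu\in\mathbb R^V$, put $\hat\mu(\omega)=\sum_x\mu_xe^{i\omega\cdot y_x}$ and $\hat\mu_j(\omega)=\hat\mu(2^j\omega)$. Then $\mu^\top K\mu=\int|\hat\mu|^2\rho$. Let $\Pi$ denote periodization over $(2\pi/h)\mathbb Z^d$, and let $\|\cdot\|$ be the $L^2$ norm on $[-\pi/h,\pi/h]^d$. Fourier inversion and Parseval's identity give

$$\mu^\top K'\mu=\sum_{|j|\le J}\alpha_j^2\,\|\Pi(\hat\psi_j\hat\mu_j)\|^2 .$$

The function $u_j$ is supported in a single period, so

$$\sum_{|j|\le J}\alpha_j^2\|\Pi(u_j\hat\mu_j)\|^2=\int\sum_{|j|\le J}\chi(2^{-j}\omega)^2\,|\hat\mu|^2\rho\,d\omega=\mu^\top(K-K^{\rm tail})\mu .$$

Here $0\preceq K^{\rm tail}\preceq K$. The diagonal entries of $K^{\rm tail}$ are at most $\zeta/n$, so $K^{\rm tail}\preceq\zeta I$.

Since $b>d$, the function $\Pi w$ is bounded uniformly in $h\le1$. By Cauchy–Schwarz,

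$$|\Pi((\hat\psi_j-u_j)\hat\mu_j)|^2\le4\delta^2\,(\Pi w)\,\Pi(w|\hat\mu_j|^2).$$

Consequently,

$$\sum_{|j|\le J}\alpha_j^2\|\Pi((\hat\psi_j-u_j)\hat\mu_j)\|^2\le C\delta^2\int|\hat\mu|^2\sum_j\rho(2^je_1)\,w(2^{-j}\omega)\,d\omega\le C'\delta^2\,\mu^\top K\mu .$$

The last step sums a geometric series, using (3) and $b\ge a+1$. The constant $C'$ does not depend on $\delta$ or $h$. Choose $\delta$ so that $\vartheta=\delta\sqrt{C'}\le\varepsilon/8$.

By the triangle inequality, the square roots of $\mu^\top K'\mu$ and $\mu^\top(K-K^{\rm tail})\mu$ differ by at most $\vartheta\sqrt{\mu^\top K\mu}$. Therefore, for every $\tau$,

$$(1-2\vartheta)K-\zeta I\preceq K'\preceq(1+\vartheta)^2K. \tag{4}$$

**Deleting atoms.** There is an integer constant $s$ such that $\phi_{j,z}$ vanishes outside the cube $h2^{-j}(z+[-s,s)^d)$. Choose an integer constant $q$ with $2ds2^{-q}\le\varepsilon/2$. Require $\lambda\le h2^{-J}$ and $\lambda2^{j_{\max}}\ge h2^{q+J}$. These requirements do not depend on $U$ or $\tau$.

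Keep $\phi_{j,z}$ if its cube lies in a single cell of side $2^qh2^{-j}$, and call that cell its *owner*. Let $\tilde K$ be $(1+\vartheta)^{-2}$ times the covariance matrix of the kept atoms. Part (a) follows from (4).

Whether an atom is kept depends only on $z$ modulo $2^q$, and at most a fraction $\varepsilon/2$ of the residues fail. Fix $j$ and write $\tau=\tau'+h2^{-j}l$, with $\tau'\in[0,h2^{-j})^d$ and $l\in\mathbb Z^d$. Then

$$\phi_{j,z}(Ux+\tau)=\phi_{j,z-l}(Ux+\tau').$$

Given $\tau'$, the atoms of scale $j$ thus form a fixed family of vectors on $V$, while $l$ is uniform modulo $2^q$. Each of these vectors is kept with conditional probability at least $1-\varepsilon/2$. Summing over $j$ gives

$$\mathbb E\tilde K\succeq(1-\varepsilon/2)(1+\vartheta)^{-2}\,\mathbb EK'.$$

With (4), this proves (b).

For (c), let $Q$ be a cell other than the root. A kept atom that is nonzero both inside and outside $Q$ has an owner strictly containing $Q$. Its spline grid is therefore coarser than the subdivision of $Q$ into $2^{qd}$ equal cubes, and it is a polynomial on each of these cubes. The restrictions to $Q$ of all such atoms lie in a space of dimension $D_0=(p2^q)^d$. No other atom contributes to the block in (c). ∎

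### A.2 Proof of Theorem 2

We first show that $e^{2g}$ has constant width. Put $\tilde\Sigma=\tilde K+\operatorname{diag}(\eta)$, so that $e^{2g(A)}=\det\tilde\Sigma_A/\prod_{x\in A}\eta_x$.

For a cell $Q$, Gaussian elimination factors the block in Theorem 1(c) as $XY^\top$, where $X$ and $Y$ have $D_0$ columns. For $A\subseteq Q$ and $C\subseteq V\setminus Q$, let $X_A$ and $Y_C$ consist of the corresponding rows. Put $M_A=X_A^\top\tilde\Sigma_A^{-1}X_A$ and $N_C=Y_C^\top\tilde\Sigma_C^{-1}Y_C$. Taking a Schur complement gives

$$\det\tilde\Sigma_{A\cup C}=\det\tilde\Sigma_A\,\det\tilde\Sigma_C\,\det(I-M_AN_C).$$

By the Cauchy–Binet formula,

$$\det(I-M_AN_C)=\sum_{|S|=|T|}(-1)^{|S|}\det(M_A)_{S,T}\,\det(N_C)_{T,S},$$

where $S,T\subseteq\{1,\dots,D_0\}$. This proves (2) with $D=4^{D_0}$.

Now consider QPP with $k$ fixed. There are polynomially many waypoint choices, tree nodes and signatures, and a constant number of patterns. A basis of largest volume can be found by enumeration, because $D$ is constant. By Cramer's rule, all coordinates in this basis lie in $[-1,1]$. Each signature therefore stores at most $D+(2D/\delta'+2)^D$ solutions. Combining at most $2^d$ such tables takes polynomial time.

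Every stored vector is computed from an actual set of locations, so bit lengths do not accumulate. Reserves and reduced costs are arithmetic expressions in a constant number of square roots of rationals. They can be compared exactly in polynomial time, and so the weights can be computed exactly.

Thus QPP is polynomial in the input size and $1/\delta$. Together with Theorem 1, this proves the first claim. The sequential version makes $k$ calls with one robot each. ∎

### A.3 Proof of Some Lemmas

**Lemma 7.** *Fix $U$, an integer $\kappa\ge1$, and a leg from $s$ to $t$ of length $|s-t|+X$. Suppose that $s=t$, or that its direction $v$ satisfies $\min_i|(Uv)_i|\ge\gamma$. Then its interior can be reordered, depending on $\tau$, to have at most $2d\kappa^d+1$ runs in each cell. The increase in length is bounded by a nonnegative random variable of mean at most $8d^{3/2}X/(\gamma^2\kappa)$.*

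*Proof.* Work in the rotated coordinates. For an ordering $P$ of the leg, define

$$\Phi_j(P)=\lambda2^j\Big(\sum_{\text{steps }x\to y}\|z_j(y)-z_j(x)\|_1-\|z_j(t)-z_j(s)\|_1\Big)\ge0 .$$

The partitions of levels at most $j$, and $\Phi_j$, depend only on the lowest $j$ binary digits of the coordinates of $\tau/\lambda$. For integers $u,u'$ and a uniform bit $\xi$,

$$\mathbb E\,\big|\lfloor(u+\xi)/2\rfloor-\lfloor(u'+\xi)/2\rfloor\big|=|u-u'|/2 .$$

Hence, if $P$ depends only on the lowest $j$ digits,

$$\mathbb E\,\Phi_{j+1}(P)=\mathbb E\,\Phi_j(P). \tag{5}$$

*Initial potential.* A nonzero step $e$ has $|e|\ge\lambda$. The change of $z_0$ along it therefore has $\ell_1$ norm at most $2d|e|/\lambda$. If $s=t$, this gives $\Phi_0\le2dX$.

Otherwise, call a step *backward* if one of its coordinates has the sign opposite to that coordinate of $v$. Rounding down is monotone, so $\Phi_0$ equals $2\lambda$ times the total movement of $z_0$ against the signs of $v$. Thus $\Phi_0\le4d\sum_{e\text{ backward}}|e|$. A backward step satisfies

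$$|e|-\langle e,v\rangle=\tfrac12|e|\,\big|e/|e|-v\big|^2\ge\tfrac12\gamma^2|e| .$$

The left side is nonnegative for every step and sums to $X$ over all steps. In both cases, then, $\Phi_0\le8dX/\gamma^2$.

*Reordering.* Process the levels $j=0,\dots,j_{\max}$ in order. Divide each cell $Q$ of level $j$ into $\kappa^d$ equal cubes. An *exit* of $Q$ is a step $x\to y$ with $x\in Q$ and $y\notin Q$. Its *type* consists of the small cube containing $x$, together with the index and sign of the first nonzero coordinate of $z_j(y)-z_j(x)$.

Suppose a cell has two exits $x\to y$ and $x'\to y'$ of the same type, in this order. Reverse the stretch from $y$ to $x'$. This replaces the two steps by $x\to x'$ and $y\to y'$, and leaves the ends of the leg in place. The length grows by at most $2|x-x'|\le2\sqrt d\,\lambda2^j/\kappa$. The potential $\Phi_j$ falls by at least $2\lambda2^j$, because the two exits share a signed coordinate.

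Repeat this move, always with the first available pair, until no such pair remains at level $j$. The process ends because $\Phi_j\ge0$, and its result depends only on the lowest $j$ digits. By (5), the expected total fall of the potentials over all levels is at most the initial $\Phi_0$. The increase in length is at most $\sqrt d/\kappa$ times this fall.

*Counting runs.* After level $j$ is processed, each of its cells has at most $2d\kappa^d$ exits. So at most $4d\kappa^d+1$ steps have exactly one end in the cell. A move at level $j$ or higher cannot increase this count. Indeed, neither removed step has both ends in the cell, and the new steps have the same four ends. Between any two consecutive runs there are two such steps. Hence the cell finishes with at most $2d\kappa^d+1$ runs. ∎

**Lemma 8.** *Let $\kappa=\lceil16md^{3/2}/(\gamma^2\varepsilon)\rceil$ and $r=2d\kappa^d+1$. Take a feasible path whose entries have nonnegative prices of total $W$. For every quadtree there is a light path on a subset of these entries, such that the expected price of the light path is at least $(1-3\varepsilon)W$.*

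*Proof.* Scan the path. Mark an entry as a waypoint when the price accumulated since the previous mark, including this entry, exceeds $W/m$. There are at most $m-1$ marks, and the interior of each leg has price at most $W/m$.

Delete the interior of a leg of largest excess. The remaining price is at least $(1-\varepsilon)W$, and the remaining excess is at most $(1-1/m)R$.

By (1), with probability at least $1-\varepsilon$ all legs satisfy the hypothesis of Lemma 7. Given such a $U$, reorder them. The total increase in length is bounded by a nonnegative variable of mean at most $\varepsilon R/(2m)$. This variable exceeds $R/(2m)$ with probability at most $\varepsilon$, also when $R=0$. So the resulting path is light with probability at least $1-2\varepsilon$. In all other outcomes use the empty path, which is light. ∎

**Lemma 9.** *QPP$(\Delta,\delta)$ returns feasible paths. Their sampled set $A$ satisfies $\log\Delta(A)\ge\log\Delta(A')-\delta$ for every set $A'$ sampled by $k$ light paths.*

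*Proof.* Total weight at most $N$ implies total excess at most $R$, which is feasibility. Conversely, a light path has at most $n+1$ steps, so its weight is at most $(1-\frac1{2m})N+n+1=N$.

Consider the thinning of one signature in a cell $Q$, and fix $C\subseteq V\setminus Q$. By (2), every candidate vector has positive inner product with $v_Q(C)$. Let $M$ be the largest such product among the stored vectors. Each candidate differs from a stored vector by a combination of at most $D$ stored basis vectors, with coefficients of absolute value at most $\delta'/D$. Its product is therefore at most $(1+\delta')M$. So for every $C$, thinning loses at most a factor $e^{\delta'}$.

Now fix the light paths and their waypoints. In each cell $Q$, their runs form a partial solution, with some signature $\sigma_Q$ and location set $A'_Q$. This partial solution arises from those of the children by a pattern. Let $n_Q$ be the number of nodes in the subtree of $Q$. We claim that, for every $C\subseteq V\setminus Q$, some stored solution of signature $\sigma_Q$ has a location set $A$ with

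$$\Delta(A\cup C)\ge e^{-\delta'n_Q}\,\Delta(A'_Q\cup C).$$

At a leaf this follows from the thinning bound. At any other node, replace the children's partial solutions one at a time by stored ones, using induction. For each child, the outside set is $C$ together with the current sets of the other children. The signature produced by a pattern depends only on the children's signatures. The same pattern therefore produces a candidate with signature $\sigma_Q$. One more use of the thinning bound proves the claim.

At the root, take $C=\varnothing$. Acceptance depends only on the signature, so the stored solution is accepted. ∎

**Lemma 10.** *The function $f-g$ is nonnegative and monotone for every outcome. For every fixed $A$,*

$$\mathbb E\,g(A)\ge(1-\varepsilon)f(A)-n\zeta/(2\eta_{\min}).$$

*Proof.* The gain in $f$ from adding $x$ to $A$ is half the logarithm of a Schur complement in $I+G_{A\cup\{x\}}$. The same holds for $g$ and $\tilde G$. Schur complements are monotone in the positive semidefinite order, and $\tilde G\preceq G$. Since $f(\varnothing)=g(\varnothing)=0$, the first claim follows.

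Since $0\preceq\tilde G_A\preceq G_A$ and inversion reverses the order,

$$2g(A)=\int_0^1\operatorname{tr}\big[\tilde G_A(I+t\tilde G_A)^{-1}\big]\,dt\ \ge\ \int_0^1\operatorname{tr}\big[\tilde G_A(I+tG_A)^{-1}\big]\,dt .$$

The right side is linear and monotone in $\tilde G_A$, and it equals $2f(A)$ when $\tilde G_A=G_A$. Take expectations and use $\mathbb E\tilde G\succeq(1-\varepsilon)G-(\zeta/\eta_{\min})I$, which follows from Theorem 1(b). ∎

### A.4 Proof of Theorem 3

If the noise is rescaled, then $\operatorname{tr}G_A\le\varepsilon$ for all $A$, both before and after. In both instances,

$$(1-\varepsilon)\operatorname{tr}G_A\le2f(A)\le\operatorname{tr}G_A,$$

and the traces are proportional. Rescaling therefore costs at most a factor $1-\varepsilon$ in the approximation ratio. Afterwards, sampling only the least noisy location shows that

$$\mathrm{OPT}\ge\tfrac12\log(1+\varepsilon/n)\ge\varepsilon/(4n).$$

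In particular, $\varepsilon^2/(2n)\le2\varepsilon\,\mathrm{OPT}$.

Take optimal paths and delete repetitions so that they are disjoint. Let $A^*$ be their sampled set. Order $A^*$, and price each location by its marginal gain in $f$ over its predecessors. The prices sum to OPT. By submodularity, $f(A)$ is at least the price of $A$ for every $A\subseteq A^*$.

Apply Lemma 8 to each path. This gives light paths with sets $A'_1,\dots,A'_k$, whose union $A'\subseteq A^*$ satisfies $\mathbb Ef(A')\ge(1-3\varepsilon)\mathrm{OPT}$. The set $A'$ depends on the same randomness as $g$. However, by monotonicity of $f-g$, every outcome satisfies

$$g(A')\ge f(A')-\big(f(A^*)-g(A^*)\big).$$

Applying Lemma 10 to the fixed set $A^*$ gives

$$\mathbb E\,g(A')\ge(1-4\varepsilon)\mathrm{OPT}-\varepsilon^2/(2n)\ge(1-6\varepsilon)\mathrm{OPT}. \tag{6}$$

By Lemma 9, the output $A$ satisfies $f(A)\ge g(A)\ge g(A')-\varepsilon^2/(2n)$. Its expected value is thus at least $(1-8\varepsilon)\mathrm{OPT}$. Accounting for the rescaling proves the first claim.

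For the sequential version, let $A_i$ be the set sampled by the first $i$ robots. Lemma 9 and submodularity give

$$g(A_i)-g(A_{i-1})\ge g(A_{i-1}\cup A'_i)-g(A_{i-1})-\delta/2\ge g(A_k\cup A_i')-g(A_k)-\delta/2 .$$

Summing over $i$ yields $2g(A_k)\ge g(A')-k\delta/2$.

If the robots are identical, each of $A'_1,\dots,A'_k$ is available in every call. Hence

$$g(A_i)-g(A_{i-1})\ge\big(g(A')-g(A_{i-1})\big)/k-\delta/2,$$

and so $g(A_k)\ge(1-1/e)g(A')-k\delta/2$. In both cases, (6), the bound $k\delta/2\le2\varepsilon\,\mathrm{OPT}$ and the rescaling give the stated factor. ∎

## B Mutual Information-Based Path Planning

### B.1 Proof of Some Lemmas

**Lemma 11.** *There is $C=C(d,\beta)>1$ such that every matrix $\Gamma$ in the table of Section 4 has spectrum in $[1/C,C]$ and satisfies $\sum_y\Gamma_{xy}^2|x-y|^2\le C$ for all $x$.*

*Proof.* Let $X$ be the diagonal matrix of one coordinate of the locations, and write $[X,\Gamma]=X\Gamma-\Gamma X$. The spacing and decay assumptions bound the absolute row and column sums of $K$ and of $[X,K]=[X,\Sigma]$. They therefore bound the operator norms of these matrices. Together with the bounds on $\eta$, this gives the spectral claim.

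The identities

$$[X,\Sigma^{-1}]=-\Sigma^{-1}[X,\Sigma]\Sigma^{-1},\qquad [X,K^2]=K[X,K]+[X,K]K$$

bound $\|[X,\Gamma]\|$ in the remaining nontrivial cases. The Euclidean norm of a row is at most the operator norm. Summing over the $d$ coordinates proves the second claim. ∎

**Lemma 12.** *Let the symmetric matrix $\Gamma$ have spectrum in $[1/C,C]$. Let $\Gamma^0$ be its block-diagonal part for some partition, and put $E=\Gamma-\Gamma^0$. Then*

$$\frac{\|E\|_F^2}{2C^2}\le\log\det\Gamma^0-\log\det\Gamma\le\frac{C^2\|E\|_F^2}2 .$$

*Proof.* For $t\in[0,1]$, the matrix $\Gamma^t=\Gamma^0+tE$ has spectrum in $[1/C,C]$. The derivative of $\log\det\Gamma^t$ at $0$ is $\operatorname{tr}((\Gamma^0)^{-1}E)=0$. Its second derivative is $-\|(\Gamma^t)^{-1/2}E(\Gamma^t)^{-1/2}\|_F^2$. Apply Taylor's formula. ∎

### B.2 Proof of Theorem 4

We have $\mathrm{VR}(A)=\operatorname{tr}(\Sigma_A^{-1}(K^2)_A)$. The eigenvalues $\mu_i$ of this product are nonnegative and bounded in terms of $d$ and $\beta$. The corresponding $\Psi(A)$ equals $\sum_i\log(1+\theta\mu_i)/\theta$. For a small constant $\theta$, it lies between $(1-\varepsilon/2)\mathrm{VR}(A)$ and $\mathrm{VR}(A)$. For all three criteria, it thus suffices to approximate the optimum $\Psi^*$ of $\Psi$ within $1-\varepsilon/2$. We may assume that some nonempty set is feasible.

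*The optimum is large.* We claim that $\Psi^*\ge c|A|$ for every feasible $A$, with a constant $c>0$.

- For $f$, the eigenvalues of $G_A$ are bounded and sum to at least $|A|/\beta$.
- For VR, we have $\operatorname{tr}(K^2)_A\ge|A|$ and $\|\Sigma\|\le C$.
- For MI, let $S$ be a uniformly random subset of $A$, which is feasible. Lemma 12, applied to $\Sigma$, gives $\mathrm{MI}(S)\ge\frac1{2C^2}\sum_{x\in S,\,y\notin S}K_{xy}^2$. Each $x\in A$ has a partner $y$ with $|K_{xy}|\ge1/\beta$, and $\Pr[x\in S,\,y\notin S]\ge1/4$. So $\mathbb E\,\mathrm{MI}(S)\ge|A|/(8C^2\beta^2)$.

*The surrogate is accurate.* Applying Lemma 12 to the matrices $\Gamma^{(i)}_A$ gives, for every $A$,

$$\Psi(A)-2\sum_{x\in A}p_x\le\tilde\Psi(A)\le\Psi(A). \tag{7}$$

Take $L$ to be a power of two, and choose the quadtree with $\lambda\le L\le\lambda2^{j_{\max}}$. Two locations lie in different blocks with probability at most $2d|x-y|/L$. Since $|x-y|\ge1$, Lemma 11 gives $\mathbb Ep_x=O(1/L)$.

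*The surrogate has constant width.* The function $e^{\tilde\Psi}$ is a product of one factor per block, and a block holds a constant number of locations. If a cell is a union of blocks, (2) holds in dimension one. If it lies inside a block, let $u_Q(A)$ be the indicator vector of $A$ among the subsets of $Q$.

Replace each value of each factor by a rational whose logarithm is within $\delta/n$ of the true one. This takes polynomial time and changes $\tilde\Psi$ by at most $\delta$. By Appendix A.2, QPP then runs in polynomial time.

*The guarantee.* Use the quadtree and light paths of Section 3 with a parameter $\varepsilon'$ in place of $\varepsilon$. They do not depend on the field. Apply Lemma 8, with unit prices, to disjoint optimal paths with sampled set $A^*$. This gives light paths with sampled set $A'\subseteq A^*$ and $\mathbb E|A^*\setminus A'|\le3\varepsilon'|A^*|$.

Deleting one location changes $\Psi$ by at most $(|\kappa_1|+|\kappa_2|)\log C$, because the Schur complements involved lie in $[1/C,C]$. By (7) and Lemma 9, the output $A$ therefore satisfies

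$$\mathbb E\Psi(A)\ge\Psi^*-O(\varepsilon'+1/L)\,|A^*|-3\delta .$$

The implied constant does not depend on $\varepsilon'$, $L$ or $\delta$. Since $\Psi^*\ge c\max(1,|A^*|)$, small constants $\varepsilon'$, $1/L$ and $\delta$ make the loss at most $\varepsilon\Psi^*/2$. ∎

## C Hardness

### C.1 Proof of Some Lemmas

We use the following form of Petrank's theorem on three-dimensional matching [20]. There is $c>0$ such that, given a family $\mathcal T$ of triples in a set $E$ of size $3q$, it is NP-hard to distinguish two cases:

- *Yes:* some $q$ of the triples partition $E$.
- *No:* every family of disjoint triples has at most $(1-c)q$ members.

By adding disjoint triples on new elements and dividing $c$ by $3$, we may assume that $q$ is a power of $3$.

A *system* consists of a universe, a set of *sites* each covering a subset of the universe, and a symmetric *conflict* relation on the sites. The next lemma amplifies Petrank's gap by recursive composition. Related hardness results for trees and directed acyclic graphs appear in [15, 10]. We need conflicts that a travel budget can enforce in the plane.

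**Lemma 13.** *For each fixed $h$, one can construct in polynomial time a system, integer positions in the plane for its sites, and depots $s,t$, with these properties.*

*(a) In the yes case, some conflict-free set covers the universe. In the no case, none covers more than a fraction $1/(1+ch)$ of it.*

*(b) Every conflict-free set lies on a polygon from $s$ to $t$ of length at most $|s-t|+1/2$. Every polygon from $s$ to $t$ through two conflicting sites has length at least $|s-t|+2$.*

*Proof.* System $0$ has universe $E_0=E$ and one site, which covers everything.

Suppose system $j$ has a universe $E_j$ whose size is a power of $3$ and at least $q$. Identify $E_j$ with a finite field, and fix distinct $t_1,\dots,t_q\in E_j$. System $j+1$ has universe $E\times E_j\times E_j$. It contains a copy $(i,T)$ of system $j$ for each $i\le q$ and $T\in\mathcal T$. If a site covers $A\subseteq E_j$, its image in copy $(i,T)$ covers

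$$\{(e,u,v):e\in T,\ u+t_iv\in A\}.$$

Two sites conflict if they lie in copies $(i,T)$ and $(i,T')$ with $T\ne T'$, or if they lie in the same copy and conflict there. For fixed $h$, system $h$ has polynomial size.

(a) The yes case follows by induction, assigning the $q$ triples of the partition to the indices $i$.

In the no case, let $p_j$ be the largest fraction covered by a conflict-free set in system $j$. A conflict-free set in system $j+1$ uses at most one copy $(i,T_i)$ for each $i$. Choose $T_i$ arbitrarily if it uses none. Enlarge the subset of $E_j$ covered in this copy to a set $A_i$ of density exactly $p_j$.

For uniform $(u,v)$, the events $u+t_iv\in A_i$ are pairwise independent. A union of $l\ge1$ of them therefore has probability at most

$$p_j+(l-1)p_j(1-p_j)=lp_j-(l-1)p_j^2 .$$

Let $l_e$ be the number of indices $i$ with $e\in T_i$. The mean of $l_e$ over $E$ is $1$. Deleting at most $\sum_e(l_e-1)_+$ of the $q$ triples leaves a disjoint family, so this sum is at least $cq$. Averaging over $e$ gives $p_{j+1}\le p_j-(c/3)p_j^2$. Hence $1/p_{j+1}\ge1/p_j+c/3$. Using system $3h$ as the final system proves (a).

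(b) Let $N$ be the number of sites in the final system, and put $\zeta=1/(2N+2)$. The *detour* of a step $x\to y$ is $|y-x|-(y_1-x_1)$. It is nonnegative and obeys the triangle inequality. We place system $j$ in a square $[0,w]^2$, with $w\ge1$ an integer, so that:

- a step between conflicting sites has detour at least $2$ in either direction;
- sites that do not conflict have different abscissae, and the step from left to right has detour at most $\zeta$.

For system $0$, take $w=1$. Given the placement of system $j$, number the triples $0,\dots,|\mathcal T|-1$. Translate the copy with index $i$ and triple number $l$ by

$$\big((i-1)L,\ 4lw\big),\qquad L=w+(4|\mathcal T|w)^2/\zeta .$$

Sites in different copies with the same $i$ differ by at least $3w$ vertically and at most $w$ horizontally. Their detour is at least $2w\ge2$. Sites with different $i$ differ by at least $L-w$ horizontally and at most $4|\mathcal T|w$ vertically. Their detour from left to right is at most $(4|\mathcal T|w)^2/(2(L-w))\le\zeta$. This completes the induction.

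For the final square, put $s=(-w^2/\zeta,0)$ and $t=(w+w^2/\zeta,0)$. Steps from $s$ to a site, and from a site to $t$, have detour at most $\zeta$. The length of any polygon from $s$ to $t$ is $|s-t|$ plus the sum of its detours. Visiting a conflict-free set from left to right takes at most $N+1$ steps, and both claims follow. ∎

For a finite $A\subset\mathbb R^2$, let $h_A(j)$ be the dimension of the space of restrictions to $A$ of polynomials of total degree at most $j$. Given an integer $D\ge1$, put $W(A)=\sum_{j=0}^{D-1}h_A(j)$. The function $W$ is monotone. The next lemma is a quantitative form of the flat limit of smooth kernels studied in [5, 11].

**Lemma 14.** *Fix a thin-tailed density $\rho$ on $\mathbb R^2$. Let $V\subset\mathbb Q^2$ be finite and let $\ell\ge1$. Take measurements at the points $x/\ell$, for $x\in V$, with noise variance $\ell^{-2D}$. Then every $A\subseteq V$ satisfies*

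$$|f(A)-W(A)\log\ell|\le P,$$

*where $P$ is a polynomial in $D$ and the bit size of $V$, independent of $\ell$.*

*Proof.* Write $X\asymp Y$ if $|\log(X/Y)|$ is bounded by such a polynomial. For $\mu\in\mathbb R^A$, the quantity $\mu^\top G_A\mu$ is the squared $L^2(\rho)$ norm of $\ell^D\sum_x\mu_xe^{i\omega\cdot x/\ell}$.

For a multi-index $\sigma$, let $v_\sigma=(x^\sigma)_{x\in A}$. The Taylor polynomial of degree $D-1$ of this function is

$$T(\omega)=\sum_{|\sigma|<D}\ell^{D-|\sigma|}\langle\mu,v_\sigma\rangle\,(i\omega)^\sigma/\sigma! .$$

The remainder is at most $\|\mu\|_1\max_x|x|^D|\omega|^D$ in absolute value. The moment bound on $\rho$ therefore gives

$$|\mu|^2+\mu^\top G_A\mu\asymp|\mu|^2+\|T\|^2_{L^2(\rho)} .$$

For polynomials of degree less than $D$, the $L^2(\rho)$ norm is $\asymp$ the Euclidean norm of the coefficients. The upper bound follows from the moments. For the lower bound, restrict the integral to a rational square on which $\rho$ is bounded below. The Lebesgue Gram matrix of the monomials on that square is positive definite and rational, of polynomial bit size. Its least eigenvalue is therefore at least $2^{-\mathrm{poly}(D)}$.

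These comparisons hold for all $\mu\neq0$, so they pass to determinants. By the Cauchy–Binet formula,

$$\det(I+G_A)\asymp\det\Big(I+\sum_{|\sigma|<D}\ell^{2(D-|\sigma|)}v_\sigma v_\sigma^\top\Big)=\sum_{\mathcal I}\operatorname{Gram}(v_\sigma:\sigma\in\mathcal I)\prod_{\sigma\in\mathcal I}\ell^{2(D-|\sigma|)} .$$

Here $\mathcal I$ ranges over the at most $2^{D^2}$ sets of multi-indices of degree less than $D$. Each Gram determinant is either zero or $\asymp1$. For a set $\mathcal I$ with independent vectors,

$$\sum_{\sigma\in\mathcal I}(D-|\sigma|)=\sum_{j=0}^{D-1}\big|\{\sigma\in\mathcal I:|\sigma|\le j\}\big|\le W(A).$$

Equality holds for a basis chosen in order of degree. Hence $\det(I+G_A)\asymp\ell^{2W(A)}$. ∎

### C.2 Proof of Theorem 5

Take the system of Lemma 13, with $N$ sites and universe $\{1,\dots,M\}$. Put $D=2MN$. We will create $ND$ locations for every pair consisting of a site and an element that it covers. Let $n$ be their total number.

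*Locations.* Move each site horizontally by at most $1/(16n)$, so that the abscissae $\xi_1,\dots,\xi_N$ are distinct rationals. Let $p_0$ be the polynomial of degree less than $N$ whose graph passes through the moved sites. For $e=1,\dots,M$, put

$$p_e(\xi)=p_0(\xi)+e\prod_{v=1}^N(\xi-\xi_v).$$

These are distinct polynomials of degree exactly $N$, and each graph passes through all the moved sites.

For each site and each element $e$ that it covers, choose $ND$ rational points on the graph of $p_e$, within $1/(16n)$ of the moved site. Choose all $n$ points with distinct abscissae. Polynomially many bits suffice, because the slopes near the sites are at most exponential in a polynomial of the input size.

*Feasible paths.* Set the budget to $|s-t|+1$. Each location lies within $1/(8n)$ of its original site. By Lemma 13(b), all locations of a conflict-free set can be visited with length at most $|s-t|+1/2+1/4$. A path that visits locations of two conflicting sites has length at least $|s-t|+2-1/2$. So the feasible sets are exactly the subsets of the locations of conflict-free sets of sites.

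*Information.* Let $A$ consist of all locations of a set of sites that covers $u$ elements. A polynomial $R(x_1,x_2)$ of degree $j<D$ restricts on the graph of $p_e$ to a univariate polynomial of degree less than $ND$. If $R$ vanishes at $ND$ points of the graph, it is therefore divisible by $x_2-p_e(x_1)$.

These divisors are distinct and irreducible. So $R$ vanishes on $A$ exactly when it is divisible by their product over the $u$ covered elements. This product has degree $uN$. Hence

$$h_A(j)=\binom{j+2}2-\binom{j-uN+2}2,$$

where the second term is omitted for $j<uN$. Since $uN\le D/2$,

$$\frac{uND^2}8\le W(A)=\sum_{j=D-uN}^{D-1}\binom{j+2}2\le uND^2 . \tag{8}$$

*The gap.* Take a power of two $\ell$, of polynomial bit size, with $\log\ell\ge P$ in Lemma 14. Divide all coordinates and the budget by $\ell$, and set the noise variance to $\ell^{-2D}$. This is an instance of polynomial size for the fixed covariance. For every $A$ it satisfies $|f(A)/\log\ell-W(A)|\le1$.

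Put $Y=MND^2$. Choose the constant $h$ so large that $1/(1+ch)<\alpha/32$ and $Y\ge64/\alpha$.

In the no case, (8) and monotonicity give $W(A)<\alpha Y/32$ for every feasible $A$. In the yes case, $\mathrm{OPT}\ge(Y/8-1)\log\ell$. Any feasible $A$ with $f(A)\ge\frac\alpha2\mathrm{OPT}$ then has

$$W(A)\ge\tfrac\alpha2(Y/8-1)-1\ge\alpha Y/32 .$$

The value $W(A)$ is a sum of ranks of rational matrices, so it can be computed in polynomial time. An $\alpha$-approximation algorithm therefore distinguishes the two cases, which gives P = NP.

A randomized algorithm with expected ratio $\alpha$ reaches $\frac\alpha2\mathrm{OPT}$ with probability at least $\alpha/2$. The test never accepts a no instance, so repetition gives NP = RP. ∎
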